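# Forward-Only Optimization of Random MAX-$k$-SAT: Two Query Thresholds and an Exact Plateau at Large Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward-only optimizer for MAX-SAT sees one number per evaluation: how many clauses an assignment satisfies. We study what such an optimizer can achieve on a random $k$-SAT formula with $n$ variables and $\alpha n$ clauses, for fixed $k\ge3$ and $\alpha$. The optimizer may be fully adaptive and use unlimited computation.

At every density, beating a random assignment by a constant fraction of the clauses takes $\Theta(n/\log n)$ evaluations, and $O(n)$ evaluations reach the optimum asymptotically. Our main result is that, at large density, the budgets in between form a plateau. For $Cn/\log n\le N\le cn$, the best expected fraction of satisfied clauses with $N$ evaluations is
$$1-2^{-k}+\frac{\mathsf{ALG}_k\pm\varepsilon}{\sqrt\alpha}.$$
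This holds for $\alpha\ge\alpha_0(k,\varepsilon)$ and large $n$, with $c,C$ depending on $k,\alpha,\varepsilon$. The constant $\mathsf{ALG}_k$ is the value of an explicit Brownian control problem, and local message passing attains it. For large $k$ and $\alpha$, the plateau captures only an $O(\sqrt{\log k/k})$ share of the optimal gain over random assignment. The proof assumes no locality, stability or low degree of the algorithm. It follows from a lower bound for multiparty communication.

## 1 Introduction

Hard rounding makes an objective piecewise constant, and gradients then carry no information. PolyStep (Le, 2026), which builds on the Sinkhorn Step (Le et al., 2023), optimizes such objectives from their values alone. Its test of scale is random MAX-3-SAT with up to a million variables, where performance is compared with the $7/8$ of a random assignment and with specialized local search. That paper relates the limits of forward-only methods to query lower bounds. The bounds it invokes, such as those of Duchi et al. (2015), concern convex functions and do not apply to this benchmark.

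We ask what the best possible forward-only method achieves with a given number of evaluations. Counting bits settles only the smallest budgets. After $n/\log n$ evaluations the answers are long enough, up to a constant factor, to describe an optimal assignment. The usual lower bounds for random optimization do not help either. They need the output to be stable under small changes of the instance, and an adaptive algorithm can be arbitrarily unstable.

We prove that a sharp barrier holds nevertheless. The contributions, all for fixed $k\ge3$ and $n\to\infty$, are:

- **An exact plateau.** To leading order in large $\alpha$, every budget between $Cn/\log n$ and $cn$ has the same value, that of the best local algorithm (Theorem 4.1(ii), Corollary 4.3).
- **The two thresholds.** At every density, progress begins at $\Theta(n/\log n)$ evaluations, and $7k\alpha n$ evaluations give the optimum up to $o(n)$ clauses. For large $k$ and $\alpha$, even half of the optimal gain needs $\Theta(n)$ evaluations (Corollary 4.4).
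- **A communication bound.** The plateau also bounds $L\ge\alpha^2$ computationally unbounded players who split the clauses and exchange $o(n)$ messages of logarithmic length (Theorem 4.2).

Section 2 covers earlier work, Section 3 gives the algorithm, and Section 4 states the bounds. Complete proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Optimization from Counts

The scale $n/\log n$ goes back to coin weighing (Erdős & Rényi, 1963). Montanaro & Zhou (2024) find the same scale for symmetric constraint problems with a planted solution. Bshouty & Mazzawi (2010) reconstruct bounded-rank hypergraphs with $m$ edges from $O(m\log n/\log m)$ additive queries. The two outer regimes of Theorem 4.1 are short adaptations of these ideas. Our main work concerns the regime between them.

### 2.2 Algorithmic Thresholds

Subag (2021), Montanari (2019) and El Alaoui et al. (2021) developed incremental algorithms for spin glasses. The last of these papers describes their value by a stochastic control problem. Definition 3.1 below has the same form, with an inequality constraint in place of an equality. Versions for sparse instances appear in El Alaoui et al. (2023) and Chen et al. (2023), and our local rule follows this line.

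Lower bounds based on the overlap gap property apply to local algorithms (Gamarnik & Sudan, 2017), low-degree polynomials (Bresler & Huang, 2021), and Lipschitz or overlap-concentrated algorithms (Huang & Sellke, 2022; Jones et al., 2023). The last two papers are the closest to ours. Each restricts how the output depends on the instance. We restrict only what the algorithm reads.

### 2.3 Query and Communication Lower Bounds

Lower bounds without computational restrictions are known for edge probes (Feige et al., 2020), matrix–vector queries (Simchowitz et al., 2018), and a bounded number of first-order iterations (Celentano et al., 2020). To our knowledge, no earlier result identifies a spin-glass algorithmic threshold as the exact value of a count-query or communication problem.

We adapt three known devices: the density-restoring partition of Göös et al. (2017), the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012), and conditioning on a random number of coordinates, as in parallel repetition (Raz, 1998). Our main new step is to split the conditional mean of the output according to who is speaking. This yields a cavity method for arbitrary protocols.

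## 3 Algorithm

### 3.1 Problem Formulation

Fix $k\ge3$ and $\alpha>0$, and let $m=\lfloor\alpha n\rfloor$. A clause $e$ is a list of $k$ literals $(u_p,s_p)\in[n]\times\{\pm1\}$. An assignment $x\in\{\pm1\}^n$ satisfies it if $s_px(u_p)=1$ for some $p$. We call $(e,p)$ a *slot at* $u_p$. The formula consists of $m$ independent uniform samples from the set $\mathcal C$ of all $(2n)^k$ clauses. Write $F(x)$ for the number that $x$ satisfies.

An algorithm adaptively chooses $N$ assignments, receives the exact values of $F$, and outputs an assignment $x$. It may be randomized. Define
$$\mathrm{Adv}_n(N)=\sup_{\text{algorithms}}\frac{\mathbb EF(x)}m-(1-2^{-k}),\qquad \mathrm{Adv}_n^*=\frac{\mathbb E\max F}m-(1-2^{-k}).$$

For $y\in\mathbb R^n$ put
$$f_e(y)=2^{-k}\Big(1-\prod_p\big(1-s_py(u_p)\big)\Big),\qquad g_{e,p}(y)=2^{-k}s_p\prod_{p'\ne p}\big(1-s_{p'}y(u_{p'})\big).$$
The advantage of an assignment $x$ is the average of $f_e(x)$ over the formula, and $g_{e,p}$ is the derivative of $f_e$ in slot $p$. Let
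$$v(q)=k\,4^{-k}(1+q)^{k-1}.$$
This function is increasing and $1$-Lipschitz on $[0,1]$. Logarithms are natural.

**Definition 3.1 (Plateau constant).** Let $B$ be a standard Brownian motion with respect to some filtration $(\mathcal B_t)$. A random variable $X\in\{\pm1\}$ is *admissible* if
$$\mathbb E\big[\,\mathbb E[X\mid\mathcal B_{v(q)}]^2\,\big]\ge q\qquad\text{for all }q\in[0,1].$$
$\mathsf{ALG}_k$ is the supremum of $\mathbb E[XB_{v(1)}]$ over all such filtrations and admissible $X$.

Here $X$ represents a typical variable and $B$ the field that its clauses exert on it. The field reaches variance $v(q)$ only once the variables have committed to their values to extent $q$. The choice $X=\operatorname{sign}B_{v(0)}$ shows that $\mathsf{ALG}_k>0$.

### 3.2 Core Optimization Step

A *local rule* of depth $d$ gives the variables independent seeds from a fixed finite distribution. It computes $y(u)\in[-1,1]$ from the depth-$d$ neighborhood of $u$, with its signs and seeds, ignoring variable names and the order of literals. It then rounds independently, with $\mathbb Ex(u)=y(u)$. We run such a rule without learning which variables share a clause.

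**Step 1: Measure all single flips.** Split the variables into blocks of size about $n^{1/4}$. In most blocks no two variables share a clause, so the effects of flipping them add. Coin weighing recovers almost all single-flip effects at a given assignment with $O(n/\log n)$ evaluations.

**Step 2: Refine labels.** Label each variable by its seed and a random color. Apply Step 1 at every assignment that is constant on label classes. This reveals, for most variables, the signs and labels in their clauses. Append this list to the label.

**Step 3: Apply the rule.** After $d$ refinements, most labels determine the depth-$d$ neighborhood.

**Proposition 3.2 (Simulation).** *Fix $k\ge3$, $\alpha>0$, a local rule and $\varepsilon>0$. Some algorithm using $O(n/\log n)$ evaluations has expected advantage within $\varepsilon+o(1)$ of that of the rule.*

### 3.3 The Message-Passing Rule

Take functions $\psi_1,\dots,\psi_d$ with values in $[-1,1]$ and seeds $\omega_u$. Start from $y^0_{u\to e}=0$ and iterate
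$$h^\ell_{u\to e}=\alpha^{-1/2}\sum_{(e',p)\text{ at }u,\ e'\ne e}g_{e',p}\big(y^\ell_{\cdot\to e'}\big),\qquad y^{\ell+1}_{u\to e}=\psi_{\ell+1}\big(h^0_{u\to e},\dots,h^\ell_{u\to e},\omega_u\big).\tag{1}$$
Dropping the restriction $e'\neq e$ defines $h^\ell_u$ and $y_u^{\ell+1}$. The rule outputs $y(u)=y_u^d$.

**Proposition 3.3 (Attainment).** *For $k\ge3$ and $\varepsilon>0$ there is a rule of the form (1) whose expected advantage is at least $(\mathsf{ALG}_k-\varepsilon)/\sqrt\alpha$, for all large $\alpha$ and then all large $n$.*

## 4 Theoretical Analysis

Theorem 4.1 describes the three regimes. Its upper bound on the plateau comes from Theorem 4.2. We sketch that argument here and defer all proofs to Appendix A.

### 4.1 Three Regimes

**Theorem 4.1 (Value of an evaluation budget).** *Fix $k\ge3$.*

*(i) For every $\alpha>0$, $\mathrm{Adv}_n(N)\le\sqrt{N\log(m+1)/(2m)}$. There are $C,\delta>0$, depending on $k$ and $\alpha$, with $\mathrm{Adv}_n(\lceil Cn/\log n\rceil)\ge\delta$ for large $n$.*

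*(ii) For every $\varepsilon>0$ there is $\alpha_0(k,\varepsilon)$ with the following property. For each $\alpha\ge\alpha_0$ there are $c,C>0$ such that, for all large $n$,*
$$\big|\sqrt\alpha\,\mathrm{Adv}_n(N)-\mathsf{ALG}_k\big|\le\varepsilon\qquad\text{whenever }\ \frac{Cn}{\log n}\le N\le cn.$$

*(iii) For every $\alpha>0$, $\mathrm{Adv}_n(7km)\ge\mathrm{Adv}_n^*-o(1)$.*

### 4.2 The Communication Bound

Divide the clauses by index, as evenly as possible, among $L$ players. The players write on a public board in cyclic order. A message may be any function of the speaker's clauses, the board and public coins. The output $x$ is a function of the final board and the coins. One evaluation of $F$ costs $L$ messages of $O(\log n)$ bits.

**Theorem 4.2 (Barrier for sublinear communication).** *For $k\ge3$ and $\varepsilon>0$ there is $\alpha_0(k,\varepsilon)$ such that the following holds for fixed $\alpha\ge\alpha_0$ and fixed $L\ge\alpha^2$. Every sequence of protocols with $o(n)$ messages of $O(\log n)$ bits satisfies*
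$$\limsup_{n\to\infty}\frac{\mathbb EF(x)}m\le1-2^{-k}+\frac{\mathsf{ALG}_k+\varepsilon}{\sqrt\alpha}.$$

*Proof sketch.* Follow the conditional mean $\mu_t$ of the output as the board fills. Deleting its increments at the turns of player $j$ gives a martingale $z^j_t$. A variable lies in about $k\alpha$ clauses, typically held by different players, and its total variance is at most one. On a typical clause of player $j$, the two martingales therefore differ by $O(\alpha^{-1/2})$.

We show that $z^j$ can serve as the assignment with player $j$'s clauses removed. This needs two preparations. The players send extra messages that stabilize their posteriors, and the observer receives a few clauses and output coordinates in advance. The message limit ensures that the board does not identify a typical clause.

It follows that the expected field from player $j$'s clauses, evaluated at $z^j$, is close to a martingale that moves only when $j$ speaks. The sum of these martingales has small jumps. Its quadratic variation is at most $v(\|\mu_t\|^2)$, up to a small error, where $\|\cdot\|$ is the root mean square. The advantage is $\alpha^{-1/2}$ times the correlation of this sum with the output. Embedding the sum in Brownian motion gives Definition 3.1. ∎

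### 4.3 Corollaries

**Corollary 4.3 (Local rules are optimal on the plateau).** *Fix $k\ge3$. Let $\mathrm{Loc}(\alpha)$ be the supremum, over local rules, of the limiting expected advantage. Then $\sqrt\alpha\,\mathrm{Loc}(\alpha)\to\mathsf{ALG}_k$ as $\alpha\to\infty$.*

**Corollary 4.4 (Gap to the optimum).** *There are absolute constants $C_0,k_0$ with the following property. For $k\ge k_0$ and $\alpha\ge\alpha_0(k)$ there is $c>0$ such that, for large $n$,*
$$\mathrm{Adv}_n(\lfloor cn\rfloor)\le C_0\sqrt{\frac{\log k}k}\;\mathrm{Adv}_n^*.$$
*For such $k$ and $\alpha$, obtaining half of the optimal advantage takes $\Theta(n)$ evaluations.*

## 5 Discussion

### 5.1 Consequences for Forward-Only Methods

The bounds apply to every method that rounds its parameters and observes the clause count. This includes polytope probing, evolution strategies and any subspace or transport variant.

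A fresh full-space orthoplex step of PolyStep uses $2n$ evaluations. Asymptotically, a vanishing fraction of that budget can simulate any fixed local rule. At $k=3$ and $\alpha=4.27$, the budget of 45 such steps contains enough information to find a near-optimal assignment. At budgets beyond that, an asymptotic gap on this benchmark cannot be attributed to a query lower bound.

### 5.2 Limitations

We determine the plateau only to leading order in large $\alpha$, with $n\to\infty$ taken first. We do not determine it at $\alpha=4.27$. We prove that it lies below the optimum for large $k$, and make no such claim for $k=3$.

The results count evaluations. Our decoders use exhaustive search, and the constant in Proposition 3.2 is very large. The algorithms are not proposed as practical solvers.

### 5.3 Future Directions

We leave open whether $o(n)$ evaluations are exactly as powerful as local rules at each fixed density. It is also open whether the constant $c$ in Theorem 4.1(ii) can be taken proportional to $\alpha$.

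## 6 Conclusion

On random MAX-$k$-SAT at large constant density, a sublinear number of evaluations achieves no more than local message passing, to leading order, even with unlimited computation. That value is already available with $O(n/\log n)$ evaluations. For large $k$, improving on it costs the same order of evaluations as learning the formula.

## A Proofs

We write $\operatorname{avg}$ for a uniform average and $\|\cdot\|$ for the corresponding $L^2$ norm. For a process $W$, let $\Delta W_t=W_t-W_{t-1}$ and $[W]_t=\sum_{s\le t}(\Delta W_s)^2$. The Hellinger distance satisfies $d_H(\lambda,\nu)^2=\sum(\sqrt\lambda-\sqrt\nu)^2\le\mathrm{KL}(\lambda\|\nu)$.

Besides Doob's and Pinsker's inequalities, we use three standard results.

- **Burkholder–Davis–Gundy (BDG).** For a martingale started at zero and $\beta\ge1$, $\mathbb E\max_t|W_t|^\beta$ and $\mathbb E[W]_T^{\beta/2}$ agree up to factors depending on $\beta$ (Burkholder, 1973).
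- **Weak type for transforms.** If $V$ sums the increments of a martingale $W$ over a fixed set of times, then $\Pr(\max_t|V_t|>\delta)\le C\,\mathbb E|W_T|/\delta$ (Burkholder, 1966).
- **Littlewood–Offord.** A sum of $r$ independent fair signs with nonzero coefficients takes any given value with probability $O(r^{-1/2})$ (Erdős, 1945).

### A.1 Proof of Theorem 4.2

Fix the coins, so that the protocol is deterministic. Player $j$ holds $G_j\in\mathcal C^{m_j}$, and $\mathcal T_j\subseteq\{1,\dots,T\}$ is the set of that player's turns. Put
$$H_0=\log|\mathcal C|,\qquad\eta=n^{-0.01},\qquad a=\lceil n^{0.2}\rceil,\qquad a'=\lceil n^{0.3}\rceil,\qquad\kappa=n^{0.5}.$$
Throughout, $\alpha\ge1$, and $o(1)$ refers to $n\to\infty$ with $k,\alpha,L$ fixed. Constants in bounds such as $O(1/\alpha)$ depend only on $k$ and on the exponents involved.

#### Step 1: Stabilizing the posteriors

Given the board, the $G_j$ are independent and each is uniform on a set. For a law $\nu$ on $\mathcal C$ and a nonempty $\mathcal X\subseteq\mathcal C^{m_j}$, define
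$$\ell_\nu(G)=-\operatorname{avg}_{e\in G}\log\nu(e),\qquad r(\mathcal X)=\min_\nu\max_{G\in\mathcal X}\ell_\nu(G),\qquad\Phi(\mathcal X)=\log|\mathcal X|-\kappa\,r(\mathcal X).$$
The function $r$ is monotone under inclusion and takes values in $[0,H_0]$.

Call $\mathcal X$ *stable* if no nonempty subset has larger $\Phi$. Since $\nu^{\otimes m_j}$ has total mass one, $\log|\mathcal X|\le m_jr(\mathcal X)$, with equality for the full set. The full set is therefore stable once $\kappa\le m_j$.

For a law $Q$ on $\mathcal X$, let $\lambda_Q$ be the law of a uniformly chosen clause of $G\sim Q$.

**Lemma A.1.** *Let $\mathcal X$ be stable and let $\nu$ attain $r(\mathcal X)$. If $Q(G)\le e^\vartheta/|\mathcal X|$ for all $G$, then*
$$\mathrm{KL}(\lambda_Q\|\nu)\le\frac{\vartheta+1+\log(1+\kappa H_0)}\kappa.$$

*Proof.* Write $\lambda=\lambda_Q$. Then $\mathbb E_Q\ell_\lambda=H(\lambda)\le H_0$. By Markov's inequality, the set
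$$\mathcal E=\{G\in\mathcal X:\ell_\lambda(G)\le H(\lambda)+1/\kappa\}$$
has $Q(\mathcal E)\ge1/(1+\kappa H_0)$. Stability gives
$$\kappa\big(r(\mathcal X)-H(\lambda)-1/\kappa\big)\le\log\frac{|\mathcal X|}{|\mathcal E|}\le\vartheta+\log(1+\kappa H_0).$$
Finally, $\mathrm{KL}(\lambda\|\nu)=\mathbb E_Q\ell_\nu-H(\lambda)\le r(\mathcal X)-H(\lambda)$. ∎

We now lengthen each message. Suppose that the original message restricts the speaker's set to $\mathcal X'$. Partition $\mathcal X'$ by repeatedly removing, from what remains, a subset that maximizes $\Phi$. Every part is stable. The speaker also announces which part contains the input. The output is unchanged, and all sets are stable at the end of each turn. Denote the lengthened messages by $b_t$.

To bound the cost, let $\mathcal X_i$ be the announced part and $\mathcal X_{\ge i}$ the remainder from which it was chosen. Then
$$\Phi(\mathcal X_i)\ge\Phi(\mathcal X_{\ge i})\ge\Phi(\mathcal X')-\log\frac{|\mathcal X'|}{|\mathcal X_{\ge i}|}.$$
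The last logarithm has mean at most $\int_0^1\log(1/s)\,ds=1$. The original message lowers $\Phi$ in expectation by at most its entropy, which is $O(\log n)$. Summing over turns and using $0\le r\le H_0$ gives
$$I(G_j;b_{\le T})\le o(n\log n)+\kappa H_0=o(n\log n).\tag{2}$$

#### Step 2: Advice for the observer

Independently, draw $A$ uniformly from $\{0,\dots,a-1\}$ and $A_1,\dots,A_L$ uniformly from $\{0,\dots,a'-1\}$. At time zero an observer is told these numbers, together with:

- independent uniform indices $J_1,\dots,J_A\in[n]$ and the output values $Y=(x(J_1),\dots,x(J_A))$;
- for each $j$, a list of $A_j$ clauses sampled with replacement from $G_j$.

The players do not see this advice. Let $\mathcal F_t$ be generated by the advice and $b_{\le t}$.

Fix $j$ and let $c$ be one further independent sample from $G_j$. Let $\lambda_t$ be its law given $\mathcal F_t$, and $\lambda_t^\circ$ its law given $b_{\le t}$ alone.

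**Lemma A.2.** *For large $n$:*

*(a) $I(c;\mathcal F_T)=o(\log n)$.*

*(b) $\sum_{t\notin\mathcal T_j}\mathbb E\,d_H(\lambda_t,\lambda_{t-1})^2\le a/a'$.*

*(c) With probability at least $1-1/n$, $d_H(\lambda_t,\lambda^\circ_t)\le\eta$ for all $t$.*

*(d) If $\tau\le T$ is a stopping time of the board alone, then*
$$\mathbb E\operatorname{avg}_{u,u'}\big|\operatorname{Cov}(x(u),x(u')\mid\mathcal F_\tau)\big|\le\sqrt{2/a}.$$

*Proof.* Given the counts and the indices $J_i$, which are independent of the formula, the advice takes at most $e^\vartheta$ values, where $\vartheta=a+La'H_0$.

(a) The clauses of $G_j$ are independent. Convexity and superadditivity of relative entropy give $I(c;\mathcal F_T)\le I(G_j;\mathcal F_T)/m_j$. By (2), the numerator is at most $o(n\log n)+\vartheta$.

(b) Let $O$ consist of $A$, the indices $J_i$, and the counts and sampled clauses of the players other than $j$. Let $c_1,\dots,c_{a'}$ be independent samples from $G_j$. Averaging over $A_j$ and using the chain rule,
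$$I(b_t;c\mid\mathcal F_{t-1})=\frac1{a'}I(b_t;c_1,\dots,c_{a'}\mid b_{<t},O,Y)\le\frac1{a'}I(b_t;G_j\mid b_{<t},O,Y).$$
For $t\notin\mathcal T_j$, independence of the players given the board yields $I(b_t;G_j\mid b_{<t},O)=0$. Hence
$$I(b_t;G_j\mid b_{<t},O,Y)\le I(b_t;G_j,Y\mid b_{<t},O)=I(b_t;Y\mid b_{<t},O,G_j).$$
These terms sum to at most $H(Y\mid O)\le a$. To conclude, note that $I(b_t;c\mid\mathcal F_{t-1})=\mathbb E\,\mathrm{KL}(\lambda_t\|\lambda_{t-1})$.

(c) Condition on $b_{\le t}$, the counts and the indices. Except with probability $e^{-\vartheta}$, the realized advice has conditional probability at least $e^{-2\vartheta}$. In that case the law of $G_j$ given $\mathcal F_t$ has density at most $e^{2\vartheta}$ on a stable set. By Lemma A.1, $\lambda_t$ and $\lambda_t^\circ$ are both within Hellinger distance $O(\sqrt{\vartheta/\kappa})=o(\eta)$ of the same law $\nu$. Take a union bound over $t$.

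(d) Let $H_i^*$ be the average over $u$ of the entropy of $x(u)$, given $b_{\le\tau}$, all sampled clauses, and the first $i$ indices with their output values. Since $\tau$ does not depend on $A$ or on the indices,
$$\operatorname{avg}_{u,u'}I(x(u);x(u')\mid\mathcal F_\tau)=\frac1a\sum_{i<a}(H^*_i-H^*_{i+1})\le\frac1a.$$
Apply Pinsker's and Jensen's inequalities. ∎

#### Step 3: Splitting the output by speaker

The *$j$-part* of an $(\mathcal F_t)$-martingale is the running sum of its increments at times in $\mathcal T_j$. Let
$$\mu_t=\mathbb E[x\mid\mathcal F_t],\qquad M^j=\text{the $j$-part of }\mu,\qquad z^j=\mu-M^j.$$
Thus $z^j$ is a martingale that does not move when $j$ speaks.

Let $\deg_j(u)$ count the slots of $G_j$ at $u$. For a clause $e$ of player $j$, put $M_e=\max_{p,t}|M^j_t(u_p)|$.

**Lemma A.3.** *Let $(e,p)$ be a uniformly chosen slot of the formula, and $j$ its owner. For each $\beta\ge2$,*
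$$\mathbb EM_e^\beta=O(1/\alpha),\qquad\mathbb E(\deg_j(u_p)-1)^\beta=O(1/\alpha).$$

*Proof.* The variable $\deg_j(u_p)-1$ is binomial with mean $O(\alpha/L)=O(1/\alpha)$. This gives the second bound.

Put $M_*^j(u)=\max_t|M^j_t(u)|$. The sets $\mathcal T_j$ are disjoint and $|\mu_t(u)|\le1$. Hence BDG gives
$$\sum_j\mathbb EM^j_*(u)^\beta\le C\,\mathbb E\sum_j[M^j(u)]_T^{\beta/2}\le C\,\mathbb E[\mu(u)]_T^{\beta/2}=O(1).$$
Also $\sum_j\mathbb E[\deg_j(u)^2\mathbf 1\{\deg_j(u)\ge2\}]=O(\alpha^2/L)=O(1)$. Using $\deg\le1+\deg\cdot\mathbf 1\{\deg\ge2\}$ and Cauchy–Schwarz, we get
$$\sum_j\mathbb E\big[\deg_j(u)M_*^j(u)^\beta\big]=O(1).$$
Sum over $u$ and divide by $m$. ∎

#### Step 4: A player's expected field moves only at that player's turns

Fix $j$, a position $p$, and a set $P\subseteq[k]\setminus\{p\}$. Write $z=z^j$, and define
$$\chi_t(e)=s_p\prod_{p'\in P}s_{p'}z_t(u_{p'})\quad(e\in\mathcal C),\qquad\Lambda_t(i)=n\,\mathbb E\big[\mathbf 1\{u_p(c)=i\}\,\chi_t(c)\mid\mathcal F_t\big].$$

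**Lemma A.4.** *Let $V(i)$ be the $j$-part of the martingale $\mathbb E[\Lambda_T(i)\mid\mathcal F_t]$. Then*
$$\mathbb E\operatorname{avg}_i\max_t|\Lambda_t(i)-V_t(i)|^2\to0.$$

*Proof.* Constants in this proof may depend on $\alpha$ and $L$.

For functions on $\mathcal C$, let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ be the inner product and norm under the uniform law on $\{e:u_p=i\}$. We have $\operatorname{avg}_i\|R\|_i^2=\|R\|^2$ for every $R$. If $\chi$ does not depend on $u_p$, then $\|\chi\|_i=\|\chi\|$.

With $\rho_t=|\mathcal C|\lambda_t$ we have $\Lambda_t(i)=\langle\rho_t,\chi_t\rangle_i$. Call a process *negligible* if $\mathbb E\operatorname{avg}_i\max_t|\cdot|\to0$.

*Truncation.* By Lemma A.2(a), we can choose $K=n^{o(1)}$ with $(1+I(c;\mathcal F_T))/\log K\to0$. Put
$$R_t=\frac{K\rho_t}{K+\rho_t},\qquad D_t=\rho_t-R_t\ge0.$$
The map $s\mapsto Ks^2/(K+s^2)$ is $\sqrt K$-Lipschitz. Therefore
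$$\|R_t-R_{t'}\|\le\sqrt K\,d_H(\lambda_t,\lambda_{t'}).\tag{3}$$

By concavity, $R_t(e)$ is a supermartingale. Write $\Delta R_t=\Delta U_t-\gamma_t$, where $U$ is a martingale and $\gamma_t=\mathbb E[\Delta D_t\mid\mathcal F_{t-1}]\ge0$.

Let $\chi^*_t=\max_{s\le t}|\chi_s|$. Since $\Delta(D\chi^*)_t\ge\chi^*_{t-1}\Delta D_t$, the process $D\chi^*$ is a submartingale, and $\mathbb E\sum_t\gamma_t\chi^*_{t-1}\le\mathbb ED_T\chi^*_T$. Moreover,
$$\mathbb E\operatorname{avg}_{e\in\mathcal C}D_T(e)\chi_T^*(e)=\mathbb E\Big[\frac{\rho_T(c)}{K+\rho_T(c)}\,\chi^*_T(c)\Big]\to0.\tag{4}$$
To see this, note that $\mathbb E(\log\rho_T(c))_+\le I(c;\mathcal F_T)+1$, so $\Pr(\rho_T(c)>\sqrt K)\to0$. Also, $\chi_T^*(c)$ has bounded moments by Lemma A.3.

By (4) and Doob's inequality, $\max_t|\langle D_t,\chi_t\rangle_i|\to0$ in probability for uniform $i$. At $t=T$ the convergence also holds in $L^1$.

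*Freezing the posterior.* Put $\tau_0=0$. Let $\tau_{s+1}$ be the first $t>\tau_s$ with $d_H(\lambda_t^\circ,\lambda^\circ_{\tau_s})>\eta$, or $T$ if there is none. The chain rule gives
$$\sum_s\mathbb E\,\mathrm{KL}(\lambda^\circ_{\tau_{s+1}}\|\lambda^\circ_{\tau_s})\le H_0.$$
With $S=\lceil\eta^{-3}\rceil$, it follows that $\Pr(\tau_S<T)\le\eta H_0$.

Reset $\tau_{S+1}=T$, and set $\bar R_t=R_{\tau_s}$ for $\tau_s\le t<\tau_{s+1}$ and $s\le S$. The variable $\Theta=\max_{t<T}\|R_t-\bar R_t\|$ never exceeds $K$. By (3) and Lemma A.2(c), it is at most $3\eta\sqrt K$ except with probability $\eta H_0+1/n$. Hence $\mathbb E\Theta^2\to0$.

*Expansion.* We have
$$\begin{aligned}\Delta\langle R,\chi\rangle_{i,t}={}&\langle\Delta U_t,\chi_{t-1}\rangle_i-\langle\gamma_t,\chi_{t-1}\rangle_i+\langle\Delta R_t,\Delta\chi_t\rangle_i\\&+\langle R_{t-1}-\bar R_{t-1},\Delta\chi_t\rangle_i+\langle\bar R_{t-1},\Delta\chi_t\rangle_i.\end{aligned}\tag{5}$$
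Let $\tilde V(i)$ be the running sum of the first term over $t\in\mathcal T_j$. We show that the initial value and all other running sums are negligible.

Put
$$Z=1+\big\|\max_t|z_t|\big\|+\Big(\sum_t\|\Delta z_t\|^2\Big)^{1/2}.$$
All moments of $Z$ are bounded, by BDG and Jensen's inequality. Under the uniform law on $\mathcal C$ the positions are independent, so the norm of a product over positions is the product of the norms. Consequently $\|\chi_t\|\le Z^k$. Further, $\Delta\chi_t=\Delta'_t+\Delta''_t$, where $\Delta'_t$ is the part linear in $\Delta z_t$, and
$$\|\Delta'_t\|\le CZ^k\|\Delta z_t\|,\qquad\|\Delta''_t\|\le CZ^k\|\Delta z_t\|^2.$$
The $\Delta'_t$ are martingale differences. Both parts vanish for $t\in\mathcal T_j$.

- **Initial value.** Averaging over $s_p$ gives $\langle1,\chi_0\rangle_i=0$. The law $\lambda^\circ_0$ is uniform. Lemma A.2(c) and the Lipschitz bound behind (3) then show that $\langle R_0,\chi_0\rangle_i$ is negligible.

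- **First term for $t\notin\mathcal T_j$, and third term.** By (3) and Lemma A.2(b),
$$\sum_{t\notin\mathcal T_j}\mathbb E\|\Delta U_t\|^2\le\sum_{t\notin\mathcal T_j}\mathbb E\|\Delta R_t\|^2\le Ka/a'.$$
Use BDG with $\beta=1$ for the first term and Cauchy–Schwarz in $t$ for the third. Each contributes $O(\sqrt{Ka/a'})=o(1)$.

- **Second term.** It is negligible by (4).

- **Fourth term.** For each $i$, apply BDG with $\beta=1$ to the part containing $\Delta'_t$, and sum absolute values for $\Delta''_t$. The norms of $\Delta_t'$ and $\Delta_t''$ do not depend on $i$. Averaging over $i$ therefore gives at most $C\,\mathbb E[\Theta Z^{k+2}]=o(1)$.

- **Fifth term.** Its running sum is
$$\sum_{s\le S}\big\langle R_{\tau_s},\,\chi_{t\wedge\tau_{s+1}}-\chi_{t\wedge\tau_s}\big\rangle_i.$$
Telescope each difference into at most $k$ products. Each product has one factor of the form $(z_{t'}-z_{\tau_s})(u_{p'})$. Fix the signs and the other positions, and average over $u_{p'}$. This gives $\operatorname{avg}_uw(u)(z_{t'}-z_{\tau_s})(u)$, where $w$ is $\mathcal F_{\tau_s}$-measurable and $|w|\le K$.

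  This expression is a martingale in $t'\ge\tau_s$. Its increments are a subset of those of $\operatorname{avg}_uw(u)\mu_{t'}(u)$. By Doob's inequality and Lemma A.2(d), its maximum has second moment at most $4K^2\sqrt{2/a}$. The maxima of the other factors have a product with bounded mean square. The total contribution is $O(SKa^{-1/4})=n^{-0.02+o(1)}$.

*Conclusion.* For uniform $i$ we have shown that $\max_t|\Lambda_t-\tilde V_t|\to0$ in probability and that $\mathbb E|\Lambda_T-\tilde V_T|\to0$. The process $V-\tilde V$ is the $j$-part of $\mathbb E[\Lambda_T-\tilde V_T\mid\mathcal F_t]$. By the weak-type inequality its maximum tends to zero in probability. So does $\max_t|\Lambda_t-V_t|$.

Finally, $|\Lambda_t(i)|\le\mathbb E[\Xi(i)\mid\mathcal F_t]$, where
$$\Xi(i)=\frac n{m_j}\sum_{e\in G_j:\,u_p=i}\chi_T^*(e).$$
By Lemma A.3 and Hölder's inequality, $\mathbb E\operatorname{avg}_i\Xi(i)^4$ is bounded. Doob's inequality and BDG then bound the fourth moments of $\max_t|\Lambda_t|$ and $\max_t|V_t|$. The convergence therefore holds in $L^2$. ∎

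#### Step 5: The advantage as a correlation

Define the fields
$$h_t^j(i)=\alpha^{-1/2}\sum_{(e,p)\text{ at }i,\ e\in G_j}g_{e,p}(z_t^j).$$
Add an independent uniform index $\iota\in[n]$ to $\mathcal F_0$, and put $X=x(\iota)$. Let $W^j$ be the $j$-part of $\mathbb E[h^j_T(\iota)\mid\mathcal F_t]$, and let $W=\sum_jW^j$.

Each $g_{e,p}$ is a linear combination of the monomials in Step 4. Lemma A.4 therefore gives
$$\mathbb E\max_t\big|W^j_t-\mathbb E[h_t^j(\iota)\mid\mathcal F_t]\big|^2\to0.\tag{6}$$

For $\beta=2,4$ we have $|h^j_T(i)|^\beta\le\alpha^{-\beta/2}\deg_j(i)^{\beta-1}\sum|g_{e,p}(z_T^j)|^\beta$. Lemma A.3 then gives $\sum_j\mathbb E|h_T^j(\iota)|^\beta=O(\alpha^{1-\beta/2})$. The $W^j$ move at disjoint times, so BDG yields
$$\mathbb EW_T^2=O(1),\qquad\sum_j\mathbb E\max_t|W_t^j|^4=O(1/\alpha),\qquad\sum_t\mathbb E(\Delta W_t)^4=O(1/\alpha).\tag{7}$$

For a clause $e$ of player $j$, expand around $z=z_T^j$:
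$$f_e(x)=\sum_px(u_p)g_{e,p}(z)+\Big[f_e(z)-\sum_pz(u_p)g_{e,p}(z)\Big]+O(M_e^2+M_e^k).\tag{8}$$
Averaged over the formula, the remainder has mean $O(1/\alpha)$.

The bracket is a linear combination of terms $z(u_p)\chi_T(e)$. The mean of such a term over $G_j$ is
$$\mathbb E\operatorname{avg}_iz_T^j(i)\Lambda_T(i)=\mathbb E\operatorname{avg}_iz^j_T(i)V_T(i)+o(1)=o(1).$$
The last equality holds because $V_0=0$ and the martingales $z^j$ and $V$ move at disjoint times.

Group the first sum in (8) by variable and use (6). This gives
$$\sqrt\alpha\,\Big(\frac{\mathbb EF(x)}m-1+2^{-k}\Big)=\mathbb E[XW_T]+O(\alpha^{-1/2})+o(1).\tag{9}$$

#### Step 6: Bounding the quadratic variation

Call a quantity *small* if it tends to zero in probability as $n\to\infty$ and then $\alpha\to\infty$. The second limit is uniform over $L\ge\alpha^2$ and over protocol sequences. Put $q_t=\|\mu_t\|^2$.

We first claim that
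$$\mathbb E\sup_{y\in[-1,1]^n}\operatorname{avg}_i\Big|\frac1\alpha\sum_{(e,p)\text{ at }i}g_{e,p}(y)^2-v(\|y\|^2)\Big|=O(\alpha^{-1/2})+o(1).\tag{10}$$
For fixed $y$, the normalized sum has mean $\frac m{\alpha n}v(\|y\|^2)$. Express the absolute values as a supremum over signs $\zeta(i)$. It then suffices to bound the deviation from its mean of the formula average of
$$\zeta(u_p)\prod_{p'\ne p}\phi_{p'}(u_{p'},s_{p'}),$$
uniformly over $\zeta$ and all tables $\phi_{p'}$ with entries in $[0,4]$. By multilinearity, the supremum is attained at one of $2^{O(kn)}$ extreme choices. Hoeffding's inequality bounds its mean by $O(\sqrt{n/m})$. This proves (10).

Next, Cauchy–Schwarz gives
$$h^j_t(i)^2\le\frac{\deg_j(i)}\alpha\sum_{(e,p)\text{ at }i,\ e\in G_j}g_{e,p}(z_t^j)^2.$$
Replacing $\deg_j(i)\,g_{e,p}(z^j_t)^2$ by $g_{e,p}(\mu_t)^2$ changes a summand by at most
$$C\big(\deg_j(i)-1+M_e\big)(1+M_e)^{2k},$$
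uniformly in $t$. By Lemma A.3 this has mean $O(\alpha^{-1/2})$ over slots. Together with (10), this shows that
$$\mathrm{Err}=\max_t\operatorname{avg}_i\Big(\sum_jh_t^j(i)^2-v(q_t)\Big)_+$$
has mean $O(\alpha^{-1/2})+o(1)$.

By Jensen's inequality, for every $t$,
$$\operatorname{avg}_i\Big(\sum_j\mathbb E[h^j_t(i)\mid\mathcal F_t]^2-v(q_t)\Big)_+\le\mathbb E[\mathrm{Err}\mid\mathcal F_t].\tag{11}$$
By Doob's inequality, the maximum over $t$ of the right side is small.

We also have
$$\sum_j(W_t^j)^2-[W]_t=2\sum_j\sum_{s\le t}W^j_{s-1}\Delta W^j_s.$$
This martingale has quadratic variation at most $4[W]_T\max_{j,t}|W^j_t|^2$. By BDG and (7), its maximum absolute value has mean $O(\alpha^{-1/4})$.

Combine this with (6) and (11). For any random time $\sigma$ that does not depend on $\iota$, whether or not it is a stopping time, $([W]_\sigma-v(q_\sigma))_+$ is small.

For $q\in[0,1]$, let $\sigma_q$ be the first $t$ with $q_t\ge q$. It exists because $q_T=1$. If $\sigma_q=0$, then $[W]_{\sigma_q}=0$. Otherwise apply the preceding bound at $\sigma_q-1$, and note that the largest jump of $W$ is small by (7). Applying the bound also at $T$, we conclude that
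$$\big([W]_{\sigma_q}-v(q)\big)_+\quad\text{and}\quad\big([W]_T-v(1)\big)_+\quad\text{are small.}\tag{12}$$

#### Step 7: Embedding in Brownian motion

Skorokhod's embedding represents a centered random variable $\xi$ as $B_\theta$, with $\mathbb E\theta=\mathbb E\xi^2$ and $\mathbb E\theta^2\le C\,\mathbb E\xi^4$ (Hall & Heyde, 1980, Appendix I). Apply it successively to the conditional laws of $\Delta W_t$. After each embedding, use fresh randomness to draw the rest of the information in $\mathcal F_t$ from its conditional law.

We obtain a copy of our process, a Brownian motion $B$ in a filtration $(\mathcal B_s)$, and stopping times $0=\theta_0\le\theta_1\le\cdots$ such that
$$W_t=B_{\theta_t},\qquad\mathcal F_t\subseteq\mathcal B_{\theta_t}.$$
The process $\theta_t-[W]_t$ is a martingale. By (7), its maximum absolute value has second moment $O(1/\alpha)$.

Fix $\delta>0$ with $1/\delta$ an integer, and put $t^*=v(1)+\delta$. Take $\alpha$ large and then $n$ large. By (12), with probability at least $1-\delta$,
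$$\theta_T\le t^*\qquad\text{and}\qquad\theta_{\sigma_q}\le v(q)+\delta\quad\text{for all }q\in\{0,\delta,2\delta,\dots,1\}.$$
Let $X'=X$ if $\theta_T\le t^*$, and $X'=1$ otherwise. Then $X'$ is $\mathcal B_{t^*}$-measurable.

For a grid point $q$, the variable $\xi_q=\mu_{\sigma_q}(\iota)\,\mathbf 1\{\theta_{\sigma_q}\le v(q)+\delta\}$ is $\mathcal B_{v(q)+\delta}$-measurable. Hence
$$\mathbb E\big[\mathbb E[X'\mid\mathcal B_{v(q)+\delta}]^2\big]\ge\mathbb E[2X'\xi_q-\xi_q^2]\ge\mathbb E\mu_{\sigma_q}(\iota)^2-4\delta\ge q-4\delta.$$

We deduce that $\mathbb E[\mathbb E[X'\mid\mathcal B_{v(q)+6\delta}]^2]\ge q$ for every $q\in[0,1]$. If $q\le1-5\delta$, use a grid point in $[q+4\delta,q+5\delta]$ and the Lipschitz bound on $v$. Otherwise $v(q)+6\delta\ge t^*$, and the left side equals one.

Thus $X'$ is admissible for the Brownian motion $B_{s+6\delta}-B_{6\delta}$ and the filtration $(\mathcal B_{s+6\delta})$. It follows that
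$$\mathbb E[X'B_{t^*}]=\mathbb E[X'B_{v(1)+6\delta}]\le\mathsf{ALG}_k+\sqrt{6\delta}.$$

On $\{\theta_T\le t^*\}$, optional stopping shows that $X'B_{t^*}$ and $XW_T$ have the same integral. The complement has probability at most $\delta$, and both variables have bounded second moments. So
$$\mathbb E[XW_T]\le\mathsf{ALG}_k+O(\sqrt\delta).$$
Insert this in (9) and choose $\delta$ small in terms of $k$ and $\varepsilon$. This proves Theorem 4.2. ∎

### A.2 Proof of Proposition 3.2

Constants here may depend on $k$, $\alpha$, $\varepsilon$ and the rule.

**Step 1: Single flips.** For an assignment $x$, let $\delta_i$ be the change in $F$ when variable $i$ is flipped. Use fixed blocks of size $b=\lfloor n^{1/4}\rfloor$, ignoring the leftover variables.

With probability $1-o(1)$, a given block has at most $2k\alpha b$ slots and no two of its variables share a clause. In such a block, flipping a subset changes $F$ by the sum of the corresponding $\delta_i$. The vector $(\delta_i)$ is one of the $e^{O(b)}$ integer vectors with $\ell^1$ norm at most $2k\alpha b$.

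Query $\lceil Cb/\log b\rceil$ fresh uniform subsets, and choose any candidate vector consistent with the answers. Consider a candidate that is wrong in at least $\sqrt b$ coordinates. By Littlewood–Offord, it survives each query with probability $O(b^{-1/4})$. For large $C$, a union bound eliminates all such candidates with probability $1-o(1)$.

Over all blocks we use $O(n/\log n)$ evaluations and make $o(n)$ errors in expectation.

**Step 2: Labels.** Draw colors uniformly from a finite set, and fix a degree cutoff. Suppose that the current labels lie in a finite alphabet $\mathcal A$. For each $w\in\{\pm1\}^{\mathcal A}$, apply Step 1 at $x(u)=w(\mathrm{label}(u))$.

Suppose that $i$ occurs once in each of its clauses, and that all other slots of those clauses hold variables of distinct colors. If Step 1 makes no error at $i$, we learn the multilinear polynomial
$$w\longmapsto\sum_{(e,p)\text{ at }i}s_p\prod_{p'\ne p}\big(1-s_{p'}w(\mathrm{label}(u_{p'}))\big).$$

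Its summands use disjoint sets of labels, so its monomials of degree $k-1$ identify these sets. Since $k\ge3$, deleting one label from such a monomial leaves a nonconstant monomial of the same summand. The ratio of the two coefficients gives the sign of the deleted literal. The top coefficient then gives $s_p$.

Append the resulting list of clauses to the label of $i$. Append a failure symbol instead if decoding fails or the list exceeds the cutoff. The new alphabet is again finite and independent of $n$.

**Step 3: Errors.** Suppose that the depth-$d$ neighborhood of a variable is a tree with distinct colors, with degrees below the cutoff, and with no errors from Step 1. After $d$ rounds its label determines that neighborhood, because the colors identify the clause through which each variable was reached. The algorithm then computes the same $y(u)$ as the rule.

Neighborhood sizes have bounded second moments. By Cauchy–Schwarz, the errors from Step 1 affect $o(n)$ neighborhoods in expectation. A large cutoff and enough colors make the expected fraction of other exceptional variables arbitrarily small. Cauchy–Schwarz then makes the expected fraction of clauses containing an exceptional variable at most $\varepsilon+o(1)$. ∎

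### A.3 Proof of Proposition 3.3

**Step 1: Finitely many times.** Take an admissible $X$ with nearly optimal value. On an independent event of probability $\delta$, revealed at time zero, replace $X$ by $1$. This multiplies the value by $1-\delta$. It also strengthens the constraint to
$$\mathbb E\big[\mathbb E[X\mid\mathcal B_{v(q)}]^2\big]\ge\delta+(1-\delta)q.$$

Define
$$X_0=0,\qquad q_\ell=\mathbb EX_\ell^2,\qquad t_\ell=v(q_\ell),\qquad X_{\ell+1}=\mathbb E[X\mid\mathcal B_{t_\ell}].$$
Let $d$ be the first index with $q_d\ge1-\delta$. Then $0<t_0<\dots<t_d$, and
$$\mathbb E[B_{t_\ell}B_{t_{\ell'}}]=v\big(\mathbb E[X_\ell X_{\ell'}]\big),\qquad\mathbb E[X_dB_{t_d}]\ge\mathbb E[XB_{v(1)}]-\sqrt{\delta\,v(1)}.\tag{13}$$

Sample each $X_{\ell+1}$ from its conditional law given $X_1,\dots,X_\ell$ and $B_{t_0},\dots,B_{t_\ell}$. Later Brownian increments are independent of $\mathcal B_{t_\ell}$, so this preserves the joint law. We may therefore assume that
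$$X_{\ell+1}=\psi_{\ell+1}(B_{t_0},\dots,B_{t_\ell},\omega),$$
with measurable $\psi_{\ell+1}$ and an independent seed $\omega$.

**Step 2: Lipschitz rules.** Any choice of the $\psi_\ell$ defines a recursion. Set $Y_0=0$. Let $(\Gamma_\ell)$ be centered Gaussian with covariance $v(\mathbb E[Y_\ell Y_{\ell'}])$, and let $Y_{\ell+1}=\psi_{\ell+1}(\Gamma_0,\dots,\Gamma_\ell,\omega)$. By (13), our functions reproduce the law of $(X_\ell,B_{t_\ell})$.

Approximate each $\psi_\ell$ in $L^2$ by functions with values in $[-1,1]$ that are Lipschitz in the fields and use a finite seed. The covariance of $(B_{t_\ell})$ is nonsingular. At a nonsingular covariance, Gaussian laws vary continuously in total variation. Induction on $\ell$ shows that the approximating recursions converge, and so does $\mathbb E[Y_d\Gamma_d]$. Fix an approximation with $\mathbb E[Y_d\Gamma_d]\ge\mathsf{ALG}_k-\varepsilon/2$.

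**Step 3: Value.** As $n\to\infty$, neighborhoods converge to the tree in which each variable has $\mathrm{Poisson}(k\alpha)$ further clauses. On this tree, the messages entering a clause are independent of one another and of that clause's signs. They have the same law as the values at the root.

The vector $(h_u^\ell)$ is therefore a centered compound Poisson sum with summands $O(\alpha^{-1/2})$. Its covariance is $v(\mathbb E[y_u^\ell y_u^{\ell'}])$. By the central limit theorem and induction, $\mathbb E[y_u^dh_u^d]\to\mathbb E[Y_d\Gamma_d]$ as $\alpha\to\infty$.

The Lipschitz property gives $|y^d_u-y^d_{u\to e}|=O(\alpha^{-1/2})$. Expand $f_e(y^d)$ around $y^d_{\cdot\to e}$, as in (8). The bracket has mean zero, because the incoming messages are independent of the signs. Grouping the first sum by variable gives the limiting advantage
$$\alpha^{-1/2}\,\mathbb E[y^d_uh^d_u]+O(1/\alpha).$$
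Independent rounding preserves this value, since only $O(1)$ clauses repeat a variable in expectation. ∎

### A.4 Proof of Theorem 4.1

**(i)** Fix the coins. The answers have entropy at most $N\log(m+1)$. The clauses are independent, so a uniformly chosen clause has mutual information at most $N\log(m+1)/m$ with the output. A clause independent of the output is satisfied with probability $1-2^{-k}$. Pinsker's inequality gives the bound.

For the positive statement, let $y(u)$ be $\gamma$ times the sign of the sum of the signs at $u$, with $\operatorname{sign}0=0$. The limiting advantage of this rule is at least $k2^{-k}e^{-k\alpha}\gamma-O(\gamma^2)$. This is positive for small $\gamma$. Apply Proposition 3.2.

**(ii)** The lower bound follows from Propositions 3.2 and 3.3.

For the upper bound, take $L=\lceil\alpha^2\rceil$ and simulate each evaluation by $L$ messages. Theorem 4.2, applied with $\varepsilon/2$, covers every sequence $N=o(n)$. If no constant $c>0$ worked, a diagonal choice would give a sequence $N=o(n)$ that violates this bound along a subsequence.

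**(iii)** Call a formula *regular* if each variable fills at most $\log n$ slots. The true formula is regular with probability $1-o(1)$. Query $7km$ uniform assignments. Choose a regular formula with $m$ clauses whose count $F'$ matches all answers, and output a maximizer of $F'$.

Consider a regular candidate for which $F-F'$ depends on at least $\sqrt n$ variables. Greedily choose $\lfloor n^{1/3}\rfloor$ of them whose clause neighborhoods, in the two formulas together, share no variables.

The derivative of $F-F'$ in each chosen variable is a nonzero multilinear polynomial of degree below $k$. At a uniform assignment it is therefore nonzero with probability at least $2^{-k}$. These events are independent. Given the unchosen variables, $F-F'$ is affine in the chosen ones. Chernoff's bound and Littlewood–Offord show that $F=F'$ at a uniform assignment with probability $O(n^{-1/6})$.

There are at most $(2n)^{km}$ candidates. With probability $1-o(1)$, none of this kind survives $7km$ queries. For any other consistent candidate, $F-F'$ vanishes somewhere and depends on fewer than $\sqrt n$ variables. Regularity then gives $\max|F-F'|\le2\sqrt n\log n=o(m)$. ∎

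### A.5 Proofs of Corollaries 4.3 and 4.4

For Corollary 4.3, the lower bound is Proposition 3.3. The upper bound follows by simulating the rule with Proposition 3.2 and applying Theorem 4.2.

For Corollary 4.4, we first bound $\mathsf{ALG}_k$. Put $t_\ell=v(1-\ell/k)$ for $0\le\ell\le k$, and $t_{k+1}=0$. Then $t_\ell\le k2^{-k}e^{-\ell/3}$.

Let $X$ be admissible, and put $\bar X_\ell=\mathbb E[X\mid\mathcal B_{t_{\ell+1}}]$. Since $X=\pm1$,
$$\mathbb E|X-\bar X_\ell|=1-\mathbb E\bar X_\ell^2\le\frac{\ell+1}k.$$
Split the Gaussian increment at $\sqrt{2\log k}$ standard deviations. This gives
$$\mathbb E\big[X(B_{t_\ell}-B_{t_{\ell+1}})\big]=\mathbb E\big[(X-\bar X_\ell)(B_{t_\ell}-B_{t_{\ell+1}})\big]\le\sqrt{t_\ell}\;\frac{(\ell+1)\sqrt{2\log k}+2}k.$$
Summing over $\ell$ yields $\mathsf{ALG}_k=O\big(2^{-k/2}\sqrt{\log k/k}\big)$, with an absolute constant.

For the optimum we use Achlioptas et al. (2007). They prove that, for some $\delta_k=O(k2^{-k/2})$ and every $\pi\in(0,1]$, the condition
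$$\alpha<(1-\delta_k)\frac{2^k\log2}{\pi+(1-\pi)\log(1-\pi)}$$
implies that, with high probability, some assignment has advantage at least $\pi2^{-k}$.

Take $\pi=2^{k/2}/\sqrt\alpha$. As $\alpha\to\infty$, the right side is asymptotic to $(1-\delta_k)(2\log2)\alpha$, which exceeds $\alpha$ for large $k$. Hence $\mathrm{Adv}_n^*\ge2^{-k/2}/\sqrt\alpha-o(1)$.

Theorem 4.1(ii), with $\varepsilon=2^{-k/2}/k$, now gives the stated inequality. For large $k$ the factor $C_0\sqrt{\log k/k}$ is below $1/2$, and Theorem 4.1(iii) supplies the matching $O(n)$ bound. ∎
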